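# Concurrent Channel Probing and Data Transmission Is Asymptotically DoF-Optimal among Pilot-Based Full-duplex MIMO Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-user MIMO base station (BS) spends part of every coherence interval learning its users' channels. Qian et al. proposed to recover this time with a Full-duplex BS that serves the users it has already measured while the next user sends a pilot. Their results compare schedules for this one transmission method. In this paper, we compare the method with all pilot-based schemes, in terms of degrees of freedom (DoF). Pilots may be superposed and chosen adaptively, downlink codes are arbitrary, the BS gets perfect delayed channel knowledge, and the decoders know all downlink channels. We assume $N$ users, i.i.d. Rayleigh block fading with coherence time $K$, and an arbitrary graph describing which users block each other. For weights in $[0,1]$, we prove that no such scheme exceeds the weighted DoF per block of the best probing schedule by more than $(1+o(1))NK/\ln N$. This error term is best possible. The bound also holds for additive inter-user interference with unknown gains, provided the pilots come from a fixed finite alphabet. When $K$ and $N$ grow in proportion and the BS has enough antennas, concurrent probing is therefore asymptotically optimal among pilot-based schemes. In that regime the Full-duplex gain on a graph with independence number $I$ is at most $2I/(I+1)+o(1)$.

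## I. Introduction

Spatial multiplexing on the downlink requires channel state information (CSI) at the BS. With reciprocal channels, the BS obtains it from uplink pilots, and a Half-duplex BS sends no data while it listens. Qian, Wu, Zheng, Srinivasan and Shroff [1] reduce this overhead by *concurrent channel probing and data transmission*. Users probe one at a time, and a Full-duplex BS serves each measured user unless the current pilot interferes with it. For $I$ interference groups, they find throughput optimal schedules and a gain of up to $2I/(I+1)$ over Half-duplex.

That gain is the ratio of two achievable rates, and either could be far from the best possible. Users could superpose their pilots, or send them early so that the neighbors learn and cancel the interference. The BS could transmit to users it has not yet measured and repair the interference afterwards. A basic question is therefore open: *is the scheduling region of [1] a limit of pilot-based communication, or only of one protocol?*

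We show that it is the limit at high SNR, up to a term of lower order in large systems. There are two difficulties. 1) As in [1], the users know their channels. A cooperative bound then does not see the cost of probing at all. 2) An estimation error persists throughout a coherence interval, is shared by users with overlapping pilots, and shrinks as more pilots arrive. Converses that rely on a fresh error in each channel use do not cover this situation.

Our contributions are as follows.

- For every interference graph, we prove that every pilot-based scheme is within $(1+o(1))NK/\ln N$ DoF of the scheduling region. This holds under the blocking rule of [1]. It also holds under additive interference when the pilot alphabet is fixed and finite.
- We show that the error term cannot be improved, and that the additive result fails if pilot powers may scale with different exponents of the SNR.
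- For $K$ proportional to $N\to\infty$ and enough antennas, we show that the gain formula of [1] is the exact ratio of the best pilot-based sum DoF. The same formula bounds the gain on every graph with independence number $I$.

Section II reviews related work and Section III gives the model, including the precise meaning of "pilot-based". Section IV proves the main theorem, and Section V shows that it is sharp. Section VI derives the Full-duplex gain, and Section VII concludes.

## II. Related Work

Training overhead in Half-duplex systems is analyzed for linear precoding in [3], [4]. Du, Tadrous and Sabharwal [2] proposed beamforming during Full-duplex training, and [1] introduced the scheduling problem and the group model. These works evaluate particular transmission methods. The coherence-time limit of Zheng and Tse [5] holds for all codes, but it comes from the receivers' ignorance of the channel and disappears when they know it.

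Another line of work takes the quality of the transmitter's CSI as given. Maddah-Ali and Tse [6] showed that delayed CSI alone yields about $N/\ln N$ DoF per channel use. Under fast fading, the sum DoF with delayed and imperfect current CSI was determined in [7], [8]. Time-varying CSI quality is studied for two users in [9], [10] and for more users in [11], [12]. Davoodi and Jafar [13] proved that finite-precision CSI gives no multiplexing gain, under a density assumption that corresponds to coherence time one. They later showed that a longer coherence time can change the DoF of an interference network [14]. In these models, CSI is not produced by pilots that interfere with the downlink. We know of no earlier converse over pilots and codes for the model of [1].

Our proof borrows several devices. Nested sets of genie-aided receivers come from [6], [7], statistically equivalent virtual receivers appear in [10], and rounding of outputs is used in [13]. Conditioning on a random number of observations is the pinning idea of [15], [16]. The new steps are two channel-resampling inequalities that hold for any coherence time (Lemmas 3 and 4), and a reduction from arbitrary pilots to schedules (Lemma 2).

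## III. System Model

### A. Channel Model

A BS with $M$ antennas serves a set $\mathcal N$ of $N\ge2$ single-antenna users. A time-slot consists of $K$ mini-slots, each of which is one channel use. The channel $h_u\sim\mathcal{CN}(0,\mathbf I_M)$ of user $u$ is constant within a time-slot, and independent across users and time-slots. We omit the time-slot index.

In mini-slot $t$, the BS sends $x_t\in\mathbb C^M$ with $\mathbb E\|x_t\|^2\le P$, and user $u$ sends $p_{u,t}$ with $|p_{u,t}|^2\le P$. The BS receives
$$y_t=\sum_u h_up_{u,t}+z_t .$$
All noise entries are independent $\mathcal{CN}(0,1)$ variables.

### B. Interference between Users

Let $G$ be a graph on $\mathcal N$, and let $\mathcal N_u$ consist of $u$ and its neighbors. The user groups of [1] correspond to a disjoint union of cliques. We consider two models.

*Blocking model.* As in [1], user $u$ receives $h_u^Tx_t+z_{u,t}$ if all users in $\mathcal N_u$ are silent, and receives nothing otherwise. A Half-duplex system is the blocking model on the complete graph.

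*Additive model.* User $u$ receives
$$h_u^Tx_t+\sum_{v\in\mathcal N_u}c_{uv}p_{v,t}+z_{u,t}.$$
The gains $c_{uv}$ are independent $\mathcal{CN}(0,1)$ variables, redrawn in each time-slot and revealed to nobody. In this model, $p_{u,t}/\sqrt P$ must lie in a finite alphabet, which is arbitrary but does not depend on $P$. A user that cannot listen while transmitting does no better.

### C. Pilot-based Schemes

A code spans $n$ time-slots and carries independent uniform messages $W=(W_u)$. To strengthen the converse, we give the BS three free aids.

- **(A1)** At the start of each time-slot, it gets $\beta=o(\log P)$ bits that are an arbitrary function of all current and past channels $h_u$.
- **(A2)** At the end of each time-slot, it learns every $h_u$ exactly.
- **(A3)** In the blocking model, it learns $h_u$ exactly after any mini-slot in which $u$ is the only transmitting user.

Let $F_t$ consist of the common randomness and everything the BS has observed before mini-slot $t$, including these aids. Let $\Omega$ consist of the common randomness, all channels $h_u$ and all uplink noise. Then $\Omega$ is independent of $W$.

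**Definition 1** (*Pilot-based scheme*). A scheme is pilot-based if each $p_{u,t}$ is a function of $F_t$ and $x_t$ is a function of $(F_t,W)$. Each user decodes from its received signal and $\Omega$. The DoF region $\mathcal D$ is the set of vectors $d$ for which such schemes achieve $(d_u-o(1))\log P$ bits per time-slot as $P\to\infty$.

Pilots can thus be non-orthogonal, repeated and adaptive. Aid (A1) covers channel-aware user selection. Aid (A3) gives the BS at least as much as any analog or quantized CSI report from a user that has had a mini-slot to itself.

The definition excludes uplink symbols that depend on the data, such as output feedback. It also excludes high-rate CSI reports, other than those covered by (A2) and (A3).

### D. Scheduling Vectors

Following [1], a scheduling vector $\mathbf f=(u_1,\dots,u_K)$ names the one user that probes in each mini-slot. The entry $0$ means that nobody probes, and the nonzero entries are distinct. Unscheduled users have rate zero, and
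$$R^{\mathbf f}_{u_i}=\#\{j>i:\ u_j\notin\mathcal N_{u_i}\}.$$
Let $\Lambda$ be the set of nonnegative vectors dominated by a convex combination of the vectors $R^{\mathbf f}$. For user groups, this is the closure of the optimal throughput region of [1].

For weights $Q\ge0$, let $w^*(Q)=\max_{\mathbf f}\sum_uQ_uR_u^{\mathbf f}$ be the MaxWeight value. Then
$$w^*(Q)=\max_{U\subseteq\mathcal N,\ |U|\le K}\Big[(K-|U|)\sum_{u\in U}Q_u+\sum_{\substack{\{u,v\}\subseteq U\\ \text{non-adjacent}}}\max(Q_u,Q_v)\Big].\tag{1}$$
Indeed, an idle mini-slot serves each scheduled user at most once. A non-adjacent pair contributes the weight of its earlier member, and an adjacent pair contributes nothing. Equality holds when $U$ probes first, in order of decreasing weight, which is the ordering rule of [1].

## IV. Optimality of Concurrent Probing and Transmission

Define, with $m$ ranging over integers,
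$$\varepsilon_N=\min_{1\le m<N^{1/4}}\left\{\frac3m+\frac{1+1/m}{\ln(N/m^4)}\right\}.$$
The choice $m=\lceil\ln^2N\rceil$ shows that $\varepsilon_N=(1+o(1))/\ln N$.

**Theorem 1.** *Consider pilot-based schemes in the blocking model, or in the additive model with a fixed finite pilot alphabet. For all $M,N,K$ and $G$, every $d\in\mathcal D$ satisfies*
$$\sum_uQ_ud_u\le w^*(Q)+\varepsilon_NNK\qquad\text{for all }Q\in[0,1]^N.\tag{2}$$
*If $M\ge\min(N,K)$, then also $\Lambda\subseteq\mathcal D$.*

*Proof.* The inclusion is standard. User $u_i$ sends $\sqrt P$ in mini-slot $i$, which leaves an estimation error of variance $1/(1+P)$. The BS zero-forces among the measured users that the current pilot does not disturb. The residual interference has bounded mean power, so each stream carries one DoF per mini-slot [4]. Time sharing gives $\Lambda$.

We prove (2) in three parts. Part 1 bounds the useful CSI that any pilots can provide. Part 2 bounds what one user can gain from its CSI. Part 3 combines the users.

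Fix an integer $m$ with $1\le m<N^{1/4}$. For each $P$, fix a code whose error probability makes the term in Fano's inequality $O(n)$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $P\to\infty$ and are uniform in $n$. Mini-slots are numbered consecutively through the code.

Every discrete entropy $H$ is conditioned on $\Omega$ and on the auxiliary variables introduced below, all of which are independent of $W$. We call these variables *frozen*. Thus $H$ is an entropy over the messages, averaged over the frozen variables. It depends only on the joint law of those frozen variables that enter it. We write $\bar H=H/(n\log P)$, and $\lfloor\cdot\rfloor$ rounds real and imaginary parts down.

**Definition 2** (*Lost mini-slot*). In the blocking model, mini-slot $t$ is lost for $u$ if a user in $\mathcal N_u$ transmits. In the additive model, it is lost if $(p_{v,t})_{v\in\mathcal N_u}$ lies outside the span of the earlier such vectors of the same time-slot.

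**Lemma 1.** *There are uniformly bounded coefficients $a_{u,ts}$, determined by $F_t$ and indexed by the mini-slots $s\le t$ of the same time-slot, with the following properties. They vanish when $t$ is lost for $u$. With*
$$x_{u,t}=\sum_sa_{u,ts}x_s,\qquad Y_{u,t}=\lfloor h_u^Tx_{u,t}\rfloor,$$
*the sequence $Y_u$ satisfies $\bar H(W_u\mid Y_u)=o(1)$.*

*Proof.* See Appendix A.

A Gaussian-integer variable with second moment $v$ has entropy at most $\log(1+v)+O(1)$. Let $g$ be a frozen standard Gaussian vector, and let $x$ be $x_t$ or $x_{u,t}$. For each value of the frozen variables,
$$\text{the entropy of }\lfloor g^Tx\rfloor\text{ is at most }\log P+\kappa,\tag{3}$$
where $\kappa=\log(1+\|g\|^2)+\log(1+\mathbb E[\|x\|^2\mid\Omega]/P)+O(1)$ has bounded mean. So each sequence of such outputs has $\bar H\le K+o(1)$.

**Part 1.** We measure the CSI available when the channels $h_S$ of a set $S$ of users are revealed.

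**Definition 3** (*CSI quality*). Treat the realized pilots of a time-slot as constants. For $u\notin S$, let $\sigma_{u,t}^2$ be the variance of one entry of $h_u$, given $h_S$ and the uplink observations before $t$, including (A3). The quality is
$$\theta_{u,t}=\frac{\log(1/\sigma_{u,t}^2)}{\log(1+NKP)}$$
if $\sigma_{u,t}>0$, and $\theta_{u,t}=1$ otherwise.

Unless (A3) has revealed $h_u$, we have $\sigma_{u,t}^2\ge1/(1+KP)$, even given all other channels. Hence $\theta_{u,t}$ lies in $[0,1]$. It starts each time-slot at zero and never decreases within it. Put
$$\lambda_u(S)=\frac1n\,\mathbb E\sum_t\theta_{u,t}\,\mathbf 1\{t\text{ is not lost for }u\}\le K.$$

**Lemma 2.** *For every $S$, $\ \sum_{u\notin S}Q_u\lambda_u(S)\le w^*(Q)+o(1)$.*

*Proof.* See Appendix B.

**Part 2.** The BS learns channels after using them, so we must condition causally. For sequences $A,B$, write $A^t=(A_1,\dots,A_t)$ and define, as in [17],
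$$H(A\|B)=\sum_tH(A_t\mid A^{t-1},B^t).$$
A message is treated as a sequence revealed entirely at time 1. We use three rules.

- **(C1)** $H(A\mid B)\le H(A\|B)\le H(A)$, and enlarging $B$ does not increase $H(A\|B)$.
- **(C2)** For sequences $A_1,\dots,A_k$,
$$\sum_iH(A_i\|B,(A_j)_{j\ne i})\le H(A_1,\dots,A_k\|B)\le\sum_iH(A_i\|B).$$
- **(C3)** If $A$ is a causal function of $(A',B,C)$ and $B'$ is a causal function of $(B,C)$, then $H(A\|B)\le H(A'\|B')+H(C)$.

The first two follow term by term from the chain rule. The third is proved in Appendix C.

Introduce virtual users with standard Gaussian channels $g,g_1,g_2,\dots$, redrawn in each time-slot and independent of everything else. Fix $S$ and $u\notin S$, and define
$$Z_{i,t}=\lfloor g_i^Tx_t\rfloor,\qquad V_t(g)=\lfloor g^Tx_{u,t}\rfloor,\qquad T_r=(W_S,Y_S,Z_1,\dots,Z_r).$$
Thus $V(g)$ is what $u$ would observe through a channel about which the BS knows nothing. Let $\eta_r=\bar H(V(g)\|T_r)$. By (C1) and (3),
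$$K+o(1)\ge\eta_0\ge\eta_1\ge\dots\ge0.$$

The next two lemmas compare the real user with a virtual one, in both directions.

**Lemma 3.** *For $r\ge1$, $\ \bar H(Y_u\|T_r)\le\eta_{r-1}+o(1)$.*

**Lemma 4.** $\bar H(Y_u\|T_r,W_u)\ge\bar H(V(g)\|T_r,W_u,Y_u)-\lambda_u(S)-o(1)$.

The third removes the extra conditioning in Lemma 4.

**Lemma 5.** $\bar H(V(g)\|T_r,W_u,Y_u)\ge\eta_{r+m-1}-K/m-o(1)$.

*Proofs.* See Appendices D, E and F.

Let $\mathbb E_r$ denote the average over $r\in\{1,\dots,m^2\}$. By telescoping,
$$\mathbb E_r(\eta_{r-1}-\eta_{r+m-1})\le\eta_0/m\le K/m+o(1).$$
Put $b_u(S)=\mathbb E_r\bar H(Y_u\|T_r,W_u)$. Lemmas 3–5 now give
$$\mathbb E_r\bar H(Y_u\|T_r)\le b_u(S)+\lambda_u(S)+2K/m+o(1).\tag{4}$$

**Part 3.** Define
$$\Phi(S)=\mathbb E_r\bar H(Y_S,Z_1,\dots,Z_r\mid W_S).$$
Consider adding a user $u\notin S$. Including $Y_u$ among the outputs adds $\mathbb E_r\bar H(Y_u\mid T_r)$. Conditioning on $W_u$ then subtracts at least $d_u-o(1)$, by Lemma 1 and the independence of the messages. Hence (C1) and (4) give
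$$\Phi(S\cup\{u\})-\Phi(S)\le b_u(S)+\lambda_u(S)-d_u+2K/m+o(1).\tag{5}$$
From (C1), (C2) and (3), we also have
$$\sum_{u\in S}b_u(S\setminus\{u\})\le\Phi(S)\le K(|S|+m^2)+o(1).\tag{6}$$

For $0<\tau\le1/m$, let $S_\tau$ contain each user $u$ independently with probability $\tau Q_u$. The function $\phi(\tau)=\mathbb E\,\Phi(S_\tau)$ is a polynomial with derivative
$$\phi'(\tau)=\sum_uQ_u\,\mathbb E\big[\Phi(S_\tau\cup\{u\})-\Phi(S_\tau\setminus\{u\})\big].$$
We bound it using (5). The event $u\in S_\tau$ is independent of $S_\tau\setminus\{u\}$, so (6) gives
$$\sum_uQ_u\,\mathbb E\,b_u(S_\tau\setminus\{u\})\le\phi(\tau)/\tau.$$
Lemma 2 and $\lambda_u\le K$ give
$$\sum_uQ_u\,\mathbb E\,\lambda_u(S_\tau\setminus\{u\})\le w^*(Q)+K\,\mathbb E|S_\tau|+o(1)\le w^*(Q)+NK/m+o(1).$$

Put $\Delta=\sum_uQ_ud_u-w^*(Q)-3NK/m$. We have shown that $\phi'\le\phi/\tau-\Delta+o(1)$, uniformly in $\tau$. Equivalently,
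$$\left(\frac{\phi(\tau)}{\tau}\right)'\le-\frac{\Delta-o(1)}{\tau}.$$
Integrate from $\tau_0=m^3/N$ to $1/m$. Using $\phi\ge0$ and (6), we obtain
$$(\Delta-o(1))\ln\frac N{m^4}\le\frac{\phi(\tau_0)}{\tau_0}\le NK\Big(1+\frac1m\Big)+o(1).$$
Letting $P\to\infty$ and optimizing over $m$ proves (2). ∎

*Remark 1.1.* By the minimax theorem, (2) says that every point of $\mathcal D$ is within $\ell_1$ distance $\varepsilon_NNK$ of $\Lambda$. The result concerns large systems: $\varepsilon_N<1$ only when $N$ exceeds $10^4$.

*Remark 1.2.* Parts 2 and 3 use the pilots only through the isotropic Gaussian law of the estimation error. They also apply to the ordinary broadcast channel with no uplink, perfect delayed CSI, and current estimates with independent Gaussian errors of variance $\Theta(P^{-\theta})$, where $0\le\theta\le1$. Its sum DoF per channel use is at most $(\theta+\varepsilon_N)N$ for every coherence time. For $M\ge N$, the leading term $\theta N$ of the fast-fading formula in [8] therefore also holds under block fading.

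## V. Sharpness of the Bound

Let $L_k=1+\frac12+\dots+\frac1k$. We use the following result of [6]. With $k$ users, at least $k$ antennas, fading that is independent across channel uses, perfect delayed CSI at the BS and global CSI at the decoders, a sum DoF of $k/L_k$ per channel use is achievable.

**Proposition 1.** *Let $M\ge N\to\infty$, in either model.*

*(a) If $K=o(N/\ln N)$, the optimal sum DoF exceeds $w^*(\mathbf 1)$ by $(1+o(1))NK/\ln N$.*

*(b) If there are $I\ge2$ equal groups, $I$ is fixed and $K=\Theta(N)$, the optimal sum DoF exceeds $w^*(\mathbf 1)$ by $\Theta(NK/\ln N)$.*

*Proof.* Theorem 1 gives both upper bounds. For the lower bounds, note that the mini-slots at one fixed position in successive time-slots form a channel of the type in [6].

(a) Use no pilots, and run the scheme of [6] at each of the $K$ positions. This gives $NK/L_N$, while $w^*(\mathbf 1)\le K^2/2=o(NK/\ln N)$.

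(b) By (1), an optimal schedule takes $\Theta(N)$ users, divided among the groups as evenly as possible, and their order does not matter. Let the $k_1$ scheduled users of group 1 probe first. Nobody is served during these $k_1$ mini-slots, but the other $k$ scheduled users hear the BS without interference. Running the scheme of [6] for them at these positions adds $k_1k/L_k=\Theta(N^2/\ln N)$. ∎

So the region of [1] is not exactly the DoF region, and a term of this order must appear in Theorem 1. The additive model also needs a restriction on the pilots.

**Proposition 2.** *In the additive model, suppose pilots of power $\sqrt P$ are allowed along with pilots of power $P$. Then there are systems with $M=N\to\infty$ and $K=6N/5$, and weights in $[0,1]$, for which a weighted DoF of $w^*(Q)+\Theta(NK)$ is achievable.*

*Proof.* Take cliques $U_0,U_1,U_2$ of sizes $k,2k,2k$, and join every user of $U_1$ to all other users. Let $K=6k$. Give the cliques weights $3,2,1$, to be divided by 3 at the end.

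If $s_ik$ users of $U_i$ are scheduled, the bracket in (1) equals $k^2$ times
$$(6-s_0-s_1-s_2)(3s_0+2s_1+s_2)+3s_0s_2.$$
The derivative in $s_0$ is $18-6s_0-5s_1-s_2\ge0$, so we may take $s_0=1$. With $s_i=1+\delta_i$ and $|\delta_i|\le1$, the expression becomes
$$21-2\left(\delta_1+\tfrac34\delta_2\right)^2+\tfrac18\delta_2^2\le21\tfrac18.$$

Now let $U_0,U_1,U_2$ probe in that order, one user at a time. The users of $U_0$ use power $P$, and the others use power $\sqrt P$. The BS zero-forces on its estimates.

A user in $U_1\cup U_2$ sees residual interference and pilot interference of power $O(\sqrt P)$. It therefore gets half a DoF in every mini-slot after its own pilot. A user in $U_0$ gets half a DoF per mini-slot while $U_1$ probes, and one DoF afterwards. The weighted total is $(12+8+2)k^2-O(k)=22k^2-O(k)$. ∎

## VI. Capacity Gain of Full-duplex over Half-duplex

Let $D_{FD}$ and $D_{HD}$ be the optimal sum DoF of pilot-based schemes with a Full-duplex and a Half-duplex BS. Theorem 1 bounds both, so we can determine their ratio.

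**Theorem 2.** *Fix $I$ and $\alpha>0$. Let $N\to\infty$ with $K/N\to\alpha$ and $M\ge\min(N,K)$, in either model of Theorem 1. For $I$ equal groups, $D_{FD}/D_{HD}$ converges to*
$$G_{FD}=\begin{cases}\dfrac{2I}{I+1},&\alpha\le\dfrac{I+1}I,\\[3mm] \dfrac{2(2I\alpha-I-1)}{I\alpha^2},&\dfrac{I+1}I\le\alpha\le2,\\[3mm] 1+\dfrac{I-1}{2I(\alpha-1)},&\alpha\ge2.\end{cases}$$
*For any graphs with independence number at most $I$,*
$$\limsup D_{FD}/D_{HD}\le G_{FD}\le\frac{2I}{I+1}.$$

*Proof.* Put $c=(I+1)/(2I)$ and
$$\nu_I=\max_{0\le x\le1}(\alpha x-cx^2).$$
The maximizer $x=\min(1,\alpha/(2c))$ is less than $\alpha$, so it respects the constraint $|U|\le K$ in (1).

By Turán's theorem, a set $U$ with no $I+1$ pairwise non-adjacent users has at most $(1-1/I)|U|^2/2$ non-adjacent pairs. Hence (1) gives $w^*(\mathbf 1)\le(\nu_I+o(1))N^2$. An even split among $I$ equal groups attains this value.

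Since $\varepsilon_NNK=o(N^2)$, Theorem 1 gives $D_{FD}=w^*(\mathbf 1)+o(N^2)$. Applied to the complete graph, it gives $D_{HD}=(\nu_1+o(1))N^2$. Evaluating $\nu_I/\nu_1$ yields $G_{FD}$. Finally,
$$\alpha x-cx^2=\frac{\alpha(cx)-(cx)^2}{c}\le\frac{\nu_1}{c},$$
so $G_{FD}\le1/c$. ∎

The expression for $G_{FD}$ is the one derived in [1] for a specific pair of protocols. Theorem 2 shows that it survives optimization over all pilots and codes on both sides.

The bound for general graphs does not require the users to be divided into groups. For example, suppose users lie in a disc of radius $\rho$ and interfere within distance $\rho$. Among any six users, two interfere. The limiting gain is then at most $5/3$.

## VII. Conclusion

For every interference graph, probing one user at a time with zero-forcing achieves the DoF region of pilot-based schemes up to $(1+o(1))NK/\ln N$, given enough antennas. This holds under blocking, and under additive interference with a fixed pilot alphabet. To first order in $N$, and with $K$ proportional to $N$, the design problem thus reduces to the scheduling problem of [1]. We have not treated finite SNR, output feedback, or simultaneous high-rate CSI reports from users that the BS has not yet measured. The first-order region of the additive model with arbitrary pilot powers also remains open.

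## Appendix A: Proof of Lemma 1

Let $O_u$ be the signal that $u$ receives. We write $\mathsf I$ for mutual information and $\mathsf h$ for differential entropy. By Fano's inequality, it suffices to show that
$$\mathsf I(W;O_u\mid Y_u,\Omega)=\mathsf h(O_u\mid Y_u,\Omega)-\mathsf h(O_u\mid W,\Omega)=O(n).$$

*Blocking model.* Take $x_{u,t}=x_t$ when $t$ is not lost. Each received sample differs from $Y_{u,t}$ by the noise and a rounding error of modulus at most $\sqrt2$. The difference of entropies is therefore at most $nK\log3$.

*Additive model.* Let $\pi_t=(p_{v,t})_{v\in\mathcal N_u}/\sqrt P$. If $t$ is not lost, then $\pi_t=\sum_s\gamma_{ts}\pi_s$, where $s$ runs over the earlier lost mini-slots of the time-slot. The coefficients take finitely many values, so they are bounded. Take $x_{u,t}=x_t-\sum_s\gamma_{ts}x_s$.

Apply the same subtractions to the received samples, leaving the lost samples unchanged. This map is triangular with unit diagonal, so it preserves differential entropy. A sample that is not lost becomes $Y_{u,t}$ plus a term of bounded second moment. A lost sample has differential entropy at most $\log P$ plus a term of bounded mean, as in (3). If $\ell$ is the expected total number of lost mini-slots, then
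$$\mathsf h(O_u\mid Y_u,\Omega)\le\ell\log P+O(n).$$

Given $(W,\Omega)$, the time-slots are independent. The signal in each is Gaussian, with covariance determinant $\det(\mathbf I+P\,\Pi^*\Pi)$, where $\Pi$ has the columns $\pi_t$ of that time-slot. The rank of $\Pi$ is the number of lost mini-slots. Its nonzero singular values are bounded below, because $\Pi$ takes finitely many values. Hence $\mathsf h(O_u\mid W,\Omega)\ge\ell\log P-O(n)$. ∎

## Appendix B: Proof of Lemma 2

It suffices to treat one time-slot with fixed pilots. Number its mini-slots $1,\dots,K$.

*Blocking model.* Take any $A\subseteq\mathcal N\setminus S$ and any deadlines $t_u\le K$ for $u\in A$. Let $\Gamma$ be the set of mini-slots $s$ in which some $u\in A$ with $t_u>s$ transmits. We claim that
$$\sum_{u\in A}\theta_{u,t_u}\le|\Gamma|.\tag{7}$$

Suppose a user in $A$ transmits alone before its deadline. Removing it from $A$ lowers the left side by at most one and the right side by at least one. So we may assume there is no such user.

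Work with a single antenna, and let $o_s$ be the observation in mini-slot $s$, including (A3). Order $A$ by increasing deadline. Let $h_{<u}$ consist of the channels of the users outside $A$ and of those preceding $u$. Since the channels are independent,
$$\log\frac1{\sigma^2_{u,t_u}}=\mathsf I(h_u;o^{t_u-1}\mid h_S)\le\sum_{s<t_u}\mathsf I(h_u;o_s\mid o^{s-1},h_{<u}).$$
The set $A_s=\{u\in A:t_u>s\}$ is a final segment of the order. Summing over $u$ and using the chain rule gives
$$\sum_{u\in A}\log\frac1{\sigma^2_{u,t_u}}\le\sum_s\mathsf I(h_{A_s};o_s\mid o^{s-1},h_{\mathcal N\setminus A_s}).$$
If $s\notin\Gamma$, nobody in $A_s$ transmits, and the term is zero. If $s\in\Gamma$, then (A3) does not apply, and the term is at most $\log(1+NP)$. This proves (7).

Now give each mini-slot one unit of supply. For $t\ge2$, give the pair $(u,t)$ a demand of $\theta_{u,t}-\theta_{u,t-1}$, which may be met by any $s<t$ with $p_{u,s}\ne0$. For a set of pairs, let $t_u$ be the largest time paired with $u$. By (7), their total demand is at most the supply adjacent to them. By max-flow min-cut, all demands can be met.

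Let $\chi_{us}$ be the total flow from $s$ to the pairs of user $u$. Its row and column sums are at most one, it vanishes when $p_{u,s}=0$, and
$$\theta_{u,t}\le\sum_{s<t}\chi_{us}.$$
By integrality of the bipartite matching polytope, $\chi$ is a convex combination of matchings. Each matching is a scheduling vector $\mathbf f$ in which a user probes only in a mini-slot where it actually transmitted. If $t$ is not lost for $u$, then $u_t\notin\mathcal N_u$ in each such $\mathbf f$. Therefore $\sum_t\theta_{u,t}\mathbf 1\{t\text{ not lost}\}$ is at most the same convex combination of the $R_u^{\mathbf f}$. Multiply by $Q_u$ and sum.

*Additive model.* Let $\mathcal V_t$ be the span of the first $t$ pilot vectors, with the coordinates in $S$ deleted. Let $s_u$ be the first $t$ for which the unit vector $\mathbf e_u$ lies in $\mathcal V_t$, with $s_u=\infty$ if there is none.

For $t\le s_u$, even a noiseless uplink leaves variance $\operatorname{dist}(\mathbf e_u,\mathcal V_{t-1})^2$. This is bounded below because the alphabet is finite. Thus $\theta_{u,t}=o(1)$ for $t\le s_u$.

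List the users with finite $s_u$ as $u_1,\dots,u_k$, in order of increasing $s_u$. Then $k\le K$, and we set $\mathbf f=(u_1,\dots,u_k,0,\dots,0)$. Fix $u=u_i$ and let $J=\{u_j\in\mathcal N_u:j>i\}$.

The space $\mathcal V_{s_u}$ has dimension at most $s_u$ and contains $\mathbf e_{u_1},\dots,\mathbf e_{u_i}$. Its projection on the coordinates $J$ therefore has dimension at most $s_u-i$. The projection of $\mathcal V_K$ has dimension $|J|$. Every mini-slot in which this projection grows is lost for $u$. So the number of mini-slots after $s_u$ that are not lost is at most
$$K-s_u-\big(|J|-(s_u-i)\big)=K-i-|J|=R_u^{\mathbf f}.$$
Since $\theta_{u,t}\le1$, the lemma follows. ∎

## Appendix C: Proof of Rule (C3)

Let $D_t=H(C^t\mid A^t,B^t)$, with $D_0=0$. Expanding $H(A_t,C^t\mid A^{t-1},B^t)$ in two ways gives
$$H(A_t\mid A^{t-1},B^t)+D_t\le D_{t-1}+H(A_t,C_t\mid A^{t-1},C^{t-1},B^t).$$
Summing over $t$ shows that $H(A\|B)\le H(A,C\|B)$ for any sequence $C$. Applying this with $(A',C)$ in place of $C$, we get
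$$\begin{aligned}H(A\|B)&\le H(A,A',C\|B)=H(A',C\|B)\\&\le H(C)+H(A'\|B,C)\le H(C)+H(A'\|B').\qquad∎\end{aligned}$$

## Appendix D: Proof of Lemma 3

In each time-slot, we resample the component of $g_r$ along $h_u$. Let $\xi=h_u^*g_r/\|h_u\|$, draw an independent $\xi'\sim\mathcal{CN}(0,1)$, and set
$$g'=g_r+\mu h_u,\qquad\mu=(\xi'-\xi)/\|h_u\|.$$
Given $\Omega$ and $g_1,\dots,g_{r-1}$, the vectors $g'$ are independent and standard Gaussian. Hence $\bar H(V(g')\|T_{r-1})=\eta_{r-1}$.

We also have
$$\mu\,h_u^Tx_{u,t}=g'^Tx_{u,t}-\sum_sa_{u,ts}\,g_r^Tx_s.$$
So $V_t(g')$ and $Z_r^t$ confine $Y_{u,t}$ to a disc of radius $O(1+1/|\mu|)$. Let $C_t$ index its position in this disc. Since $\xi'-\xi\sim\mathcal{CN}(0,2)$, the mean of $\log(1+1/|\mu|)$ is finite, and $H(C)=O(n)$.

Rule (C3), with $A=Y_u$, $A'=V(g')$, $B=T_r$ and $B'=T_{r-1}$, completes the proof. ∎

## Appendix E: Proof of Lemma 4

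This time we resample the component of $h_u$ along $g$, separately for each mini-slot. Fix $t$, and write $V=V(g)$ and $\sigma=\sigma_{u,t}$. The vectors $h_u$, $h_S$ and $g$ below are those of the current time-slot.

Let $\mathcal F$ consist of $F_t$, $h_S$, all virtual channels, and the projection of $h_u$ orthogonal to $g$. Draw $h'$ from the conditional law of $h_u$ given $\mathcal F$, using fresh randomness. Then $h'=h_u+\mu g$ for a frozen scalar $\mu$. Let $Y'_s=Y_{u,s}$ in earlier time-slots, and $Y'_s=\lfloor h'^Tx_{u,s}\rfloor$ in the current one.

All transmitted signals up to time $t$ are functions of $(W,F_t)$, and $(\mathcal F,h')$ has the same law as $(\mathcal F,h_u)$. Therefore
$$H(Y'_t\mid Y'^{\,t-1},T_r^t,W_u)=H(Y_{u,t}\mid Y_u^{t-1},T_r^t,W_u).$$
Using this identity and the chain rule, we obtain
$$\begin{aligned}H(V_t\mid V^{t-1},T_r^t,W_u,Y_u^t)\le{}&H(Y_{u,t}\mid Y_u^{t-1},T_r^t,W_u)\\&+H(Y'^{\,t-1}\mid V^{t-1},Y_u^{t-1})+H(V_t\mid Y'_t,Y_{u,t}).\end{aligned}\tag{8}$$

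In the current time-slot, $|Y'_s-Y_{u,s}-\mu V_s|=O(1+|\mu|)$. For each value of the frozen variables, this bounds the last two terms of (8).

- The second term is at most $2K\log(1+|\mu|)+O(1)$.
- The third term is zero if $t$ is lost. Otherwise it is at most $2\log(1+1/|\mu|)+O(1)$, and also at most $\log P+\kappa$ by (3).

If $\sigma=0$, then $\mu=0$, and we use the bound from (3). It remains to control $\mu$ on the event $\sigma>0$.

Let $\mathbb P$ be the true law. Let $\mathbb P_0$ be the law obtained when the current report (A1) is replaced by independent uniform bits. Then $d\mathbb P/d\mathbb P_0\le2^\beta$.

Under $\mathbb P_0$, each pilot is a function of earlier observations and of variables independent of the current channels. The likelihood of those channels is thus the same as for fixed pilots. So, given $(F_t,h_S)$, we have $h_u\sim\mathcal{CN}(\hat h,\sigma^2\mathbf I_M)$ for some function $\hat h$ of $(F_t,h_S)$. Define
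$$\xi=\frac{g^*(h_u-\hat h)}{\sigma\|g\|},\qquad\xi'=\frac{g^*(h'-\hat h)}{\sigma\|g\|},\qquad\text{so that}\quad|\mu|=\frac{\sigma|\xi'-\xi|}{\|g\|}.$$

Under $\mathbb P_0$, the law of $\xi$ given $\mathcal F$ is $\gamma=\mathcal{CN}(0,1)$. Under $\mathbb P$, the variables $\xi$ and $\xi'$ are independent given $\mathcal F$, with a common law $\nu$. The chain rule for relative entropy gives $\mathbb E[\mathbf 1_{\sigma>0}D(\nu\|\gamma)]\le\beta$.

Apply the Donsker–Varadhan inequality
$$\mathbb E_\nu\log\varphi\le D(\nu\|\gamma)+\log\mathbb E_\gamma\varphi$$
to $\varphi(z)=1+|z|$ and to $\varphi(z)=1+1/|z-\xi|$. Both have $\gamma$-mean bounded uniformly in $\xi$, because $1/|z|$ is locally integrable in the plane. On the event $\sigma>0$, the variables $\log(1+|\xi'-\xi|)$ and $\log(1+1/|\xi'-\xi|)$ therefore contribute $O(1+\beta)$ in expectation.

Since $\sigma\le1$ and $\mathbb E\big|\log\|g\|\big|<\infty$, the last two terms of (8) total at most
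$$\mathbb E\big[\theta_{u,t}\mathbf 1\{t\text{ is not lost for }u\}\big]\log(1+NKP)+O(1+\beta).$$
Sum (8) over $t$, divide by $n\log P$, and use $\beta=o(\log P)$. ∎

## Appendix F: Proof of Lemma 5

Let $V^{(i)}=V(g_{r+i})$ for $i=1,\dots,m$. By Lemma 1 and (3), $\bar H(W_u,Y_u)\le K+o(1)$. The virtual channels are exchangeable, so (C2) and (C3) give
$$\begin{aligned}m\,\bar H(V(g)\|T_r,W_u,Y_u)&\ge\bar H(V^{(1)},\dots,V^{(m)}\|T_r,W_u,Y_u)\\&\ge\bar H(V^{(1)},\dots,V^{(m)}\|T_r)-K-o(1)\\&\ge\sum_{i=1}^m\bar H\big(V^{(i)}\|T_r,(V^{(j)})_{j\ne i}\big)-K-o(1).\end{aligned}$$
The coefficients $a_{u,ts}$ are bounded, so $V^{(j)}$ is a causal function of $Z_{r+j}$ and $O(1)$ further bits per mini-slot. By (C3), each summand is at least
$$\bar H\big(V^{(i)}\|T_r,(Z_{r+j})_{j\ne i}\big)-o(1)=\eta_{r+m-1}-o(1).$$
Dividing by $m$ completes the proof. ∎
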